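\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lm}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Markov Bases of the $p_1$ Model with Reciprocation]{Generators, Degree and Size of Markov Bases for the $p_1$ Model with Reciprocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact tests for the $p_1$ model rely on moves that connect all networks with given sufficient statistics. Petrovi\'c, Rinaldo and Fienberg decomposed these moves for zero and edge-dependent reciprocation, and left the constant case open. We show that in all three cases a move of degree $d$ is a succession of at most $9d$ elementary moves, each on at most five nodes. We then determine how the Markov bases of the two models with reciprocation grow with the number $n$ of nodes. Connecting all fibers of networks requires moves that change $\Theta(n^2)$ dyads, the smallest connecting set has $n^{\Theta(n)}$ moves, and the toric ideal needs generators of degree $2^{\Theta(n)}$. If a walk uses only the switches and triangle reversals of the model without reciprocation, the reciprocation statistics must be allowed to drift by $\Theta(n)$.
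\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A statistical model for a social network is usually fitted to a single observed graph, and its fit is hard to assess by asymptotic methods. An exact test instead compares the observed graph with the other members of its fiber, that is, with the graphs that have the same sufficient statistics. Following Diaconis and Sturmfels \cite{DS}, one explores the fiber by a random walk whose steps come from a Markov basis.

The $p_1$ model of Holland and Leinhardt \cite{HL} is a basic example. Its statistics are the in- and out-degrees of the nodes, together with counts of reciprocated arcs. Without reciprocation, the fibers are connected by two kinds of small moves, as shown by Rao, Jana and Bandyopadhyay \cite{RJB}. The algebraic study of the model is due to Petrovi\'c, Rinaldo and Fienberg \cite{PRF}. Their theorem on essential Markov moves treats zero and edge-dependent reciprocation. It expresses every move through the cycles of a bipartite graph, which may have any length, and the quadrics of a complete graph. For constant reciprocation, the version proposed by Holland and Leinhardt, they obtained no such decomposition and stated a conjecture.

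A decomposition does not by itself give a walk on networks, since its intermediate states may put several edges on one pair of nodes. Gross, Petrovi\'c and Stasi \cite{GPS} handled this difficulty by sampling from a set that contains all applicable elements of the Graver basis. These connect the fibers by a result of Hara and Takemura \cite{HT}. To our knowledge, it has not been determined how large or how numerous the moves need to be. Related results suggest that the problem is hard. Maximizing reciprocity for given degrees is NP-hard \cite{JZT}, and so is reconstructing a three-colored grid from its margins \cite{DGM}. Moves of bounded size do not suffice for three-way tables \cite{DO}, or for bipartite graphs with given degrees and a given number of four-cycles \cite{PMR}.

This article has two goals. The first is to extend the decomposition of \cite{PRF} to constant reciprocation, with pieces of bounded size and a linear bound on their number. This proves the degree bound conjectured in \cite{PRF}, and it corrects the conjectured list of generators. The second goal is to find the order of growth of Markov bases when reciprocation is present. We show that some moves must change a constant fraction of all pairs of nodes. On the other hand, $n^{O(n)}$ moves suffice, against $2^{\Theta(n^2)}$ in the applicable part of the Graver basis, and this is optimal up to the constant in the exponent. We also obtain bounds of matching order for the logarithm of the degree of the toric ideal's generators, and for the distance by which a walk with small moves must leave its fiber.

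Section \ref{sec:model} recalls the model and states the main theorem. Section \ref{sec:elem} contains the decomposition. In Section \ref{sec:univ} we represent bounded integer programs as $p_1$ fibers, and in Section \ref{sec:size} we bound the degree and size of Markov bases. Section \ref{sec:drift} treats walks that leave the fiber.

\section{The $p_1$ Model and Its Fibers}\label{sec:model}

A \emph{network} is a directed graph on the nodes $1,\dots,n$ without loops or repeated arcs. A pair of nodes is a \emph{dyad}. It has four possible states: it is \emph{empty}, it carries a \emph{single} arc in one of two directions, or it is \emph{mutual} and carries both arcs. For $i<j$, let $a,b\in\{0,1\}$ indicate the arcs $i\to j$ and $j\to i$. In the $p_1$ model the dyads are independent, and
\[
\log p_{ij}(a,b)=\lambda_{ij}+a(\alpha_i+\beta_j+\theta)+b(\alpha_j+\beta_i+\theta)+ab\,\rho_{ij}.
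\]

A \emph{table} is a vector $u\in\mathbb N^{2n(n-1)}$ that counts the observations of each dyad in each state. Networks are the tables with one observation per dyad. Let $m$ be the number of mutual observations, and let $\mu_i$ be the number of those at node $i$. If $A$ is the design matrix, then $Au$ records the number of observations of each dyad, all in- and out-degrees, and the following reciprocation statistic:
\begin{enumerate}
\item none, for \emph{no reciprocation}, $\rho_{ij}=0$, where we write $A=\Z_n$;
\item $r=m$, for \emph{constant reciprocation}, $\rho_{ij}=\rho$, where $A=\C_n$;
\item $r=\mu$, for \emph{edge-dependent reciprocation}, $\rho_{ij}=\rho+\rho_i+\rho_j$, where $A=\E_n$.
\end{enumerate}

\subsection{Markov Bases and the Main Theorem}

A \emph{move} is an integer vector in the kernel of $A$, and its \emph{degree} is the sum of its positive entries. The degree of a move between two networks is the number of dyads on which they differ. A \emph{table fiber} is the set of all tables with a given value of $Au$, and a \emph{network fiber} is a table fiber consisting of networks. A set of moves \emph{connects} a fiber if any two members are joined by a path inside the fiber whose steps are, up to sign, moves of the set. By \cite{DS}, a set of moves connects all table fibers if and only if its binomials generate the toric ideal $I_A$. For testing, less is needed.

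\begin{defn}
A \emph{network Markov basis} is a set of moves that connects every network fiber.

A \emph{switch walk} is a sequence of networks $x_0,x_1,\dots$ in which each step either replaces two arcs $i\to k$, $j\to l$ by two absent arcs $i\to l$, $j\to k$, or reverses a directed triangle of single arcs. Here a mutual dyad counts as two arcs. The \emph{drift} of the walk is $\max_t\|r(x_t)-r(x_0)\|_1$.
\end{defn}

\begin{theorem}[Markov bases of the $p_1$ model]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] In each of the three models, every move of degree $d$ is a succession of at most $9d$ of the elementary moves listed in Section \ref{sec:elem}. These have degree at most four in the simplified model and involve at most five nodes.
\end{enumerate}
Now let $A=\C_n$ or $A=\E_n$, with $n\ge1000$.
\begin{enumerate}
\item[(b)] Every network Markov basis contains at least $\lfloor n/48\rfloor!$ moves that each change at least $10^{-6}n^2$ dyads.
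\item[(c)] There is a network Markov basis with at most $n^{37n}$ moves, all of degree at most $\binom n2$.
\item[(d)] The least $d$ such that $I_A$ is generated in degrees at most $d$ satisfies $2^{\lfloor n/60\rfloor}\le d\le16^n$.
\item[(e)] Any two networks in the same fiber are joined by a switch walk of drift at most $18n$. For some such pair, every switch walk joining them has drift at least $n/2600$.
\end{enumerate}
\end{theorem}

We have not tried to optimize the constants.

\section{Elementary Markov Moves}\label{sec:elem}

\subsection{The simplified models}

As in \cite{PRF}, we obtain the \emph{simplified} matrices $\tilde\Z_n$, $\tilde\C_n$ and $\tilde\E_n$ by deleting the rows $\lambda_{ij}$ and the columns $p_{ij}(0,0)$. A move is determined by its remaining coordinates. Write $a_{ij}$ for the variable of the single arc $i\to j$, and $b_{ij}=b_{ji}$ for that of a mutual dyad. A monomial is then a pair $(D,H)$ of loopless multigraphs. The directed multigraph $D$ records the $a$'s, and the undirected multigraph $H$ records the $b$'s.

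For distinct indices, consider the binomials
\begin{align}
&a_{ik}a_{jl}-a_{il}a_{jk},\tag{S}\\
&a_{ij}a_{jk}a_{ki}-a_{ji}a_{kj}a_{ik},\tag{T}\\
&b_{ij}b_{kl}-b_{ik}b_{jl},\tag{Q}\\
&b_{ij}-a_{ij}a_{ji}.\tag{R0}
\end{align}
It was conjectured in \cite{PRF} that $I_{\tilde\C_n}$ is generated by (S), (T), (Q), the cubics $b_{jk}a_{ki}a_{ik}-b_{ik}a_{kj}a_{jk}$, and certain quartics on three nodes. This list is too short.

\begin{eg}
For $n\ge4$, the cubic $b_{23}a_{31}a_{14}-b_{13}a_{32}a_{24}$ lies in $I_{\tilde\C_n}$. Its first term is not divisible by any term of a binomial in the conjectured list. Hence the cubic is not in the ideal generated by that list.
\end{eg}

The move in the example transfers one end of a mutual dyad from one node to another. We use three such transfers:
\begin{align}
&b_{jk}\,a_{ui}a_{iv}-b_{ik}\,a_{uj}a_{jv},\tag{R1}\\
&b_{jk}\,a_{ji}a_{iu}a_{iv}-b_{ik}\,a_{ij}a_{ju}a_{jv},\tag{R2}\\
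&b_{jk}\,a_{ij}a_{ui}a_{vi}-b_{ik}\,a_{ji}a_{uj}a_{vj}.\tag{R3}
\end{align}
Here $i\ne j$, and $k,u,v\notin\{i,j\}$ need not be distinct.

\begin{defn}
The \emph{elementary} binomials, or moves, are (S), (T), (R0) for $\tilde\Z_n$; (S), (T), (Q), (R1)--(R3) for $\tilde\C_n$; and (S), (T), (Q) for $\tilde\E_n$. A \emph{step} replaces a factor of a monomial, equal to one term of an elementary binomial, by the other term.
\end{defn}

Counting degrees shows that each elementary binomial lies in the corresponding ideal. As with the successive moves of \cite{PRF}, the intermediate monomials in a sequence of steps need not be networks.

\subsection{Single arcs and mutual dyads separately}

The connectivity assertions in the next lemma are known; see \cite{AT} and \cite[Chapter 9]{St}. We include the proof because we need the number of steps.

\begin{lm}\label{lm:multi}
Two loopless directed multigraphs with $N$ arcs and the same in- and out-degrees are joined by at most $N$ steps \textup{(S)} and \textup{(T)}. Two loopless multigraphs with $m$ edges and the same degrees are joined by at most $m$ steps \textup{(Q)}.
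\end{lm}

\begin{proof}
Steps are reversible, and common arcs or edges can be set aside. So it suffices to take two nonempty multigraphs with nothing in common, and to create a common arc or edge by one step in either of them.

In the directed case, call them $D$ and $D'$ and take $i\to j$ in $D$. Then $D'$ has an arc $k\to j$ with $k\ne i$, and $D$ has an arc $k\to l$ with $l\ne j$. If $l\ne i$, a step (S) creates $k\to j$ in $D$. Otherwise $D$ contains $k\to i$, so $D'$ has an arc $l'\to i$ with $l'\ne k$. If $l'\ne j$, a step (S) on $k\to j$ and $l'\to i$ creates $k\to i$ in $D'$. Otherwise $D'$ contains $j\to i$, so $D$ has an arc $j\to l''$ with $l''\ne i$. If $l''\ne k$, a step (S) on $k\to i$ and $j\to l''$ creates $j\to i$ in $D$. Otherwise $D$ contains the triangle $i\to j\to k\to i$, and (T) creates $j\to i$.

In the undirected case, take an edge $ij$ of $H$. Then $H'$ has an edge $jk$ with $k\ne i$, and $H$ has an edge $kl$ with $l\ne j$. If $l\ne i$, a step (Q) creates $jk$ in $H$. Otherwise $H$ contains $ij$ and $ik$, so $H'$ has an edge $il'$ with $l'\ne j,k$. A step (Q) on $jk$ and $il'$ creates $ij$ in $H'$.
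\end{proof}

\subsection{Constant reciprocation}

For $\tilde\C_n$, the degree vector of $H$ varies within a fiber. The following lemma changes it by one unit at a time.

\begin{lm}\label{lm:transfer}
Let $(D,H)$ and $(D',H')$ have the same image under $\tilde\C_n$, and let $h,h'$ be the degree vectors of $H,H'$. Suppose $h_i<h_i'$ and $h_j>h_j'$. Then at most four steps from $(D,H)$ change $h$ into $h+e_i-e_j$.
\end{lm}

\begin{proof}
The two pairs have the same number $m$ of edges and the same number $N$ of arcs. At any node $v$, the in-degree in $D$ exceeds the in-degree in $D'$ by $h_v'-h_v$, and the same holds for out-degrees. Thus $D$ has an arc entering $i$ and an arc leaving $i$. Moreover, $D$ has at least two fewer arcs at $j$ than $D'$ has, so at least two arcs of $D$, counted with multiplicity, avoid $j$.

We first arrange that $H$ has an edge $jk$ with $k\ne i$. If it has none, then every edge at $j$ is $ij$, and there is such an edge because $h_j>0$. Since $h_i<h_i'\le m$, some edge $kl$ avoids $i$, and hence also $j$. A step (Q) on $ij$ and $kl$ creates $jk$.

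Call an arc \emph{remote} if it avoids both $i$ and $j$. If all arcs entering $i$ come from $j$ and there is a remote arc $u\to v$, replace $j\to i$, $u\to v$ by $j\to v$, $u\to i$. After that, if all arcs leaving $i$ go to $j$ and there is a remote arc $u\to v$, replace $i\to j$, $u\to v$ by $i\to v$, $u\to j$. Both are steps (S), and they preserve the number of arcs avoiding $j$. The second does not affect the arcs entering $i$.

If $D$ now has arcs $u\to i$ and $i\to v$ with $u,v\ne j$, apply (R1). If all arcs entering $i$ come from $j$, then there is no remote arc. The arcs avoiding $j$ therefore all leave $i$, and since there are at least two of them, (R2) applies. If all arcs leaving $i$ go to $j$, then (R3) applies for the same reason.
\end{proof}

\begin{theorem}[Essential Markov moves for all three models]\label{thm:elem}
In each simplified model, two monomials of degree at most $d$ with the same image are joined by at most $9d$ steps. In particular, the elementary binomials generate the toric ideal. For $n\ge3$, the ideal $I_{\tilde\C_n}$ is generated in degrees at most four, and not in degrees at most three.
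\end{theorem}

\begin{proof}
\emph{Case I: no reciprocation.} At most $2d$ steps (R0) remove the $b$'s from both monomials. Each then has at most $2d$ arcs, and Lemma \ref{lm:multi} applies.

\emph{Case II: constant reciprocation.} The vectors $h$ and $h'$ both have sum $2m$. Hence at most $2m$ applications of Lemma \ref{lm:transfer} make them equal. Then $D$ and $D'$ also have the same degrees, and Lemma \ref{lm:multi} applies. The number of steps is at most $8m+m+N\le9d$.

\emph{Case III: edge-dependent reciprocation.} Here $h=h'$ from the start, and $d$ steps suffice.

Finally, $I_{\tilde\C_n}$ is homogeneous. The monomial $b_{23}a_{21}a_{13}^2$ is a term of a binomial (R2), and no term of (S), (T), (Q) or (R1) divides it. Therefore quartics are needed.
\end{proof}

Deleting the coordinates $p_{ij}(0,0)$ from the positive and negative parts of a move of degree $d$ leaves two monomials as in Theorem \ref{thm:elem}. This proves Theorem \ref{thm:main}(a).

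\section{From Integer Programs to $p_1$ Fibers}\label{sec:univ}

Let $M=(M_{ev})$ be a matrix with entries in $\{0,1,-1\}$ and columns indexed by $v\in V$. Suppose that column $v$ has $s_v\ge1$ nonzero entries. Fix positive integers $q_v$, and a vector $\mathbf b$ for which
\[
\Sigma=\{z\in\mathbb Z^V: Mz=\mathbf b,\ 0\le z_v\le q_v\text{ for all }v\}
\]
is nonempty. We will represent $\Sigma$ by a fiber of the $p_1$ model. De Loera and Onn \cite{DO} proved a theorem of this kind for three-way tables, where the margins can exclude cells and a single cell can hold a large number. In a network, every dyad has exactly one observation. We therefore need another way to exclude cells, and we will store $z_v$ using about $s_v\sqrt{q_v}$ nodes.

\subsection{From colored grids to networks}

Let $R$ and $C$ be disjoint sets of nodes, called rows and columns. A \emph{grid} is a map $X:R\times C\to\mathbb Z/3$. Its \emph{margins} are the numbers of cells of each color in each row and in each column. We associate to $X$ a network $\nu(X)$. The dyad $\{i,j\}$ with $i\in R$ and $j\in C$ is empty, is the single arc $i\to j$, or is mutual, according as $X(i,j)$ is $0$, $1$ or $2$. The dyads inside $R$ are mutual, and all remaining dyads are empty.

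The next lemma combines the degree bound on reciprocity studied in \cite{JZT} with a counting argument used in \cite[Section 4.1]{DGM}.

\begin{lm}\label{lm:grid}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that all single arcs of a table go from $R$ to $C$. Then every table in its $\C_n$-fiber has the same vector $\mu$, and its single arcs also go from $R$ to $C$.
\item[(ii)] For both $\C_n$ and $\E_n$, the fiber of $\nu(X)$ consists of the networks $\nu(X')$, where $X'$ has the same margins as $X$.
\end{enumerate}
\end{lm}

\begin{proof}
In any table, $\mu_i$ is at most the smaller of the in- and out-degree of $i$. For the table in (i), equality holds at every node. Since $\sum_i\mu_i=2m$ is constant on the fiber, equality holds throughout the fiber. So $\mu$ is constant, and so are the numbers of single arcs entering and leaving each node. This proves (i).

For (ii), the difference $\sum_{i\in R}\mu_i-\sum_{j\in C}\mu_j$ equals $|R|(|R|-1)$ throughout the fiber. Nodes outside $R\cup C$ stay isolated, so this difference is twice the number of mutual dyads inside $R$ minus twice the number inside $C$. Hence all dyads inside $R$ are mutual and none inside $C$ is. Every member of the fiber thus has the form $\nu(X')$. For such networks, the margins and the statistics of $\E_n$ determine each other.
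\end{proof}

\subsection{From equations to line sums}

Let $G$ be a totally ordered abelian group. A \emph{point} is a triple $p=(p_0,p_1,p_2)\in G^3$ with $p_0+p_1+p_2=0$. Given a finite set $P$ of points, a \emph{line} of direction $\kappa\in\mathbb Z/3$ and level $\tau\in G$ is a nonempty set of the form $\{p\in P:p_\kappa=\tau\}$. This is the setting of discrete tomography with three directions \cite{GGP}. As in \cite{DO}, a variable will be represented by a cycle on which $z_v$ and $q_v-z_v$ alternate.

\begin{lm}\label{lm:points}
For a suitable $G$, there is a set $P$ of distinct points $p^+_{v,t}$ and $p^-_{v,t}$, where $v\in V$ and $t\in\mathbb Z/2s_v$, whose lines are as follows.
\begin{enumerate}
\item[(i)] The lines of direction $0$ are the pairs $\{p^-_{v,t},p^+_{v,t+1}\}$. The lines of direction $1$ are the pairs $\{p^+_{v,t},p^-_{v,t}\}$.
\item[(ii)] There are four lines of direction $2$ for each nonzero row $e$ of $M$. Each consists of one point for every $v$ with $M_{ev}\ne0$. On two of the four lines the signs of these points are $M_{ev}$, and on the other two they are $-M_{ev}$.
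\end{enumerate}
\end{lm}

\begin{proof}
Let $G$ be the free abelian group on symbols $\xi_v,\delta_e,\eta_e,\eta_e'$, ordered lexicographically. Fix $v$, write $s=s_v$, and let $e_1,\dots,e_s$ be the rows in which column $v$ is nonzero. For $1\le t\le s$ put
\[
d_t=M_{e_tv}\delta_{e_t},\qquad d_{s+t}=-d_t,\qquad f_t=\eta_{e_t},\qquad f_{s+t}=\eta'_{e_t}.
\]
Let $g_t=\xi_v+2(d_1+\dots+d_t)$, so that $g_{2s}=g_0$. For $1\le t\le2s$ define
\[
p^+_{v,t}=(g_{t-1},\ -g_{t-1}-d_t-f_t,\ f_t+d_t),\qquad
p^-_{v,t}=(g_t,\ -g_{t-1}-d_t-f_t,\ f_t-d_t).
\]
Both triples have sum zero.

The symbols $\delta_e$ occurring in $g_0,\dots,g_{2s-1}$ run through the initial segments of $(e_1,\dots,e_s)$ and then through its nonempty proper final segments. These elements are therefore distinct, and each determines $v$. The middle coordinate of $p^\pm_{v,t}$ determines $\xi_v$ and $f_t$, and hence $(v,t)$. This gives (i). The last coordinates are $\eta_e+\delta_e$ and $\eta_e'-\delta_e$, where the sign of the point is $M_{ev}$, and $\eta_e-\delta_e$ and $\eta_e'+\delta_e$, where it is $-M_{ev}$. This gives (ii).
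\end{proof}

For an integer vector $z$ with $0\le z\le q$, define weights on $P$ by $w_z(p^+_{v,t})=z_v$ and $w_z(p^-_{v,t})=q_v-z_v$. By (i), these are exactly the functions $P\to\mathbb N$ with sum $q_v$ on every line of direction $0$ or $1$ that belongs to $v$. By (ii), the sums in direction $2$ are, up to additive constants, the numbers $\pm(Mz)_e$. Consequently,
\begin{equation}\label{eq:sums}
\text{the functions $w_z$ with $z\in\Sigma$ share their line sums, and no other $w:P\to\mathbb N$ has these sums.}
\end{equation}

\subsection{From line sums back to the $p_1$ model}

\begin{theorem}[Universality of $p_1$ fibers]\label{thm:univ}
Let $A=\C_n$ or $A=\E_n$, and put $k_v=\lceil\sqrt{q_v}\,\rceil$.
\begin{enumerate}
\item[(a)] Suppose $n\ge12\sum_vs_vk_v$. There are a network fiber $F$ and pairwise disjoint sets of nodes $R_v$, $C_v$ of size $k_v$ with the following properties. If $\pi(x)_v$ is the number of empty dyads of $x$ between $R_v$ and $C_v$, then $\pi(F)=\Sigma$. For $v\ne v'$, each dyad between $R_v$ and $C_{v'}$ has the same state throughout $F$.
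\item[(b)] Suppose $n\ge12\sum_vs_v$. Then a coordinate projection maps some table fiber bijectively onto $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Give each point $p^\pm_{v,t}$ a set of $k_v$ rows. Give each line a set of columns, as many as the largest $k_v$ among its points. There are $4\sum s_vk_v$ rows. There are equally many columns of directions $0$ and $1$ together, and at most that many of direction $2$. So $n$ nodes suffice.

Consider a cell whose row belongs to a point $p$ and whose column belongs to a line of direction $\kappa$ and level $\tau$. Call a grid \emph{admissible} if every such cell has color
\[
\kappa\ \text{ if }p_\kappa>\tau,\qquad \kappa+1\ \text{ if }p_\kappa<\tau,\qquad \kappa\text{ or }\kappa+1\ \text{ if }p_\kappa=\tau.
\]
A cell of the last kind is \emph{free}. A free cell is \emph{marked} if its color is $\kappa$.

\emph{Step 1: a grid with the margins of an admissible grid is admissible.} The column margins force a column of direction $\kappa$ to use only the colors $\kappa$ and $\kappa+1$. For a row $i$ of the point $p$, choose $\phi_i:\mathbb Z/3\to G$ with $\phi_i(\kappa)-\phi_i(\kappa+1)=p_\kappa$ for all $\kappa$. This is possible because $p_0+p_1+p_2=0$. Let column $j$ have direction $\kappa_j$ and level $\tau_j$. The sum
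\[
\sum_{i,j}\Bigl(\phi_i\bigl(X(i,j)\bigr)-\tau_j\,\mathbf 1[X(i,j)=\kappa_j]\Bigr)
\]
depends only on the margins of $X$. In each cell, the term for color $\kappa_j$ exceeds the term for color $\kappa_j+1$ by $p_{\kappa_j}-\tau_j$. So, among grids with these two colors in each column, the admissible grids are exactly the maximizers of the sum. The claim follows.

\emph{Step 2: the margins of admissible grids.} Let $t_\kappa(i)$ be the number of marked cells of row $i$ in columns of direction $\kappa$. Up to an additive constant, row $i$ has $t_\kappa(i)-t_{\kappa-1}(i)$ cells of color $\kappa$. Thus two admissible grids have the same margins if and only if they agree in all these differences and in the number of marked cells of every column.

\emph{Step 3: every solution occurs.} Let $z\in\Sigma$. Distribute each weight $w_z(p)$ as evenly as possible among the rows of $p$, and let $t(i)$ be the share of row $i$. If $p$ belongs to $v$, then $t(i)\le k_v$ because $q_v\le k_v^2$. For each line, go through the rows of its points, one point after another. Mark $t(i)$ cells in row $i$, taking the columns of the line in cyclic order and continuing where the previous row stopped. No cell is marked twice, since the line has at least $t(i)$ columns.

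In the resulting admissible grid $X_z$ we have $t_0=t_1=t_2$. The number of marked cells in a column depends only on the sum of $w_z$ over its line. By \eqref{eq:sums} and Step 2, all the $X_z$ have the same margins. Let $F$ be the fiber containing the networks $\nu(X_z)$.

\emph{Step 4: only solutions occur.} By Lemma \ref{lm:grid} and Steps 1 and 2, every member of $F$ is $\nu(X)$ for an admissible $X$ with $t_0=t_1=t_2$. Let $w(p)$ be the sum of $t_0(i)$ over the rows of $p$. The sum of $w$ over a line is the number of marked cells in the columns of that line, which is prescribed. By \eqref{eq:sums}, $w=w_z$ for some $z\in\Sigma$.

Let $R_v$ be the set of rows of $p^+_{v,1}$, and let $C_v$ be the set of columns of the line of direction $0$ through this point. The empty dyads between $R_v$ and $C_v$ are the marked cells, and there are $w(p^+_{v,1})=z_v$ of them. For $v\ne v'$, no cell of $R_v\times C_{v'}$ is free. This proves (a).

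(b) Take one row for each point and one column for each line. If a point $p$ of $v$ lies on a line of direction $\kappa$, observe their dyad $w_z(p)$ times in color $\kappa$ and $q_v-w_z(p)$ times in color $\kappa+1$. Do not observe any other dyad. Each row of $v$ then has $q_v$ observations of each color, and the column totals depend only on the line sums. So the tables obtained from all $z\in\Sigma$ lie in one fiber.

Conversely, by Lemma \ref{lm:grid}(i), any table in this fiber uses only the three colors and has the same color totals at every node. In particular, a column of direction $\kappa$ uses only $\kappa$ and $\kappa+1$. Let $t_\kappa(p)$ count the observations of color $\kappa$ between $p$ and its line of direction $\kappa$. The row totals give $t_0=t_1=t_2$. The column totals and \eqref{eq:sums} then give $t_0=w_z$ for some $z\in\Sigma$. Project onto the coordinates $t_0(p^+_{v,1})$.
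\end{proof}

\section{The Degree and Size of Markov Bases}\label{sec:size}

\subsection{Large moves are necessary}

We apply Theorem \ref{thm:univ} to a system that doubles one binary variable $L\ge1$ times and copies it $K$ times:
\begin{equation}\label{eq:system}
z_i'=z_i,\quad z_{i+1}=z_i+z_i'\quad(0\le i<L),\qquad z_j''=z_0\quad(1\le j\le K).
\end{equation}
The upper bounds are $2^i$ for $z_i$ and $z_i'$, and $1$ for $z_j''$. There are exactly two solutions. One is zero, and the other, $z^*$, has $z^*_L=2^L$ and all $z_j''$ equal to $1$.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $K=\lfloor n/48\rfloor$. Choose $\ell\ge1$ with $2^\ell\le n/480<2^{\ell+1}$, and put $L=2\ell$. The $K$ copying equations contribute $2K$ to $\sum s_vk_v$. In the other equations, $z_i$ and $z_i'$ together occur at most five times. Hence
\begin{equation}\label{eq:count}
12\sum_vs_vk_v\le24K+60\sum_{i=0}^{2\ell}2^{\lceil i/2\rceil}\le24K+240\cdot2^\ell\le n.
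\end{equation}
Let $F$ and $\pi$ be as in Theorem \ref{thm:univ}(a). For $v=z_j''$, write $R_v=\{r_j\}$ and $C_v=\{c_j\}$.

Suppose $x,y\in F$ and $\pi(x)\ne\pi(y)$. Then $x$ and $y$ differ on at least $2^L>(n/960)^2$ dyads. Among the dyads $\{r_i,c_j\}$, they differ exactly on those with $i=j$. Any set of moves that connects $F$ contains $\pm(x-y)$ for some such pair.

Now relabel the nodes by a permutation $\sigma$ of $\{r_1,\dots,r_K\}$. The image of $F$ is again a network fiber. So a network Markov basis contains a move $f_\sigma$ that changes at least $2^L$ dyads and that, among the dyads $\{r_i,c_j\}$, changes exactly those of the form $\{\sigma(r_j),c_j\}$. These $K!$ moves are distinct, even up to sign.
\end{proof}

\begin{rmk}
An elementary move involves at most seven dyads. By parts (a) and (b), the number of elementary moves that must be combined into a single step of a walk inside the fiber is therefore $\Theta(n^2)$ in the worst case.
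\end{rmk}

\subsection{A small network Markov basis}

There are $2^{\Theta(n^2)}$ networks, but moves of degree $O(n)$ leave only $n^{O(n)}$ connected components in total. To show this, we combine a pigeonhole argument in the manner of \cite{ES} with the Sauer--Shelah lemma \cite{Sa}. A family of sets \emph{shatters} $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. The lemma says that a family of subsets of an $N$-set that shatters no $k$-set has at most $\sum_{i<k}\binom Ni\le(N+1)^k$ members.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Put $k=16n$. Order the dyads and the four states, and order networks lexicographically. Call a network \emph{reduced} if no smaller network in its fiber differs from it on at most $k$ dyads.

We claim that the reduced networks, viewed as sets of arcs, shatter no set of $k$ arcs. Suppose they shatter such a set, and let $\Delta$ be the set of at most $k$ dyads underlying it. Then the reduced networks have at least $2^{16n}$ different restrictions to $\Delta$. For each restriction and each node, record the numbers of outgoing single arcs, incoming single arcs and mutual dyads. These are $3n$ nonnegative integers with sum at most $2k$. So the number of possible records is at most
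\[
\binom{35n}{3n}\le\Bigl(\frac{35e}{3}\Bigr)^{3n}<2^{15n}.
\]
Two reduced networks therefore have different restrictions with the same record. Take the one with the larger restriction and replace that restriction by the smaller one. This gives a smaller network in the same fiber, at distance at most $k$, which is a contradiction.

It follows that there are at most $n^{2k}$ reduced networks. Take all moves between networks that change at most $k$ dyads. There are at most $(1+12\binom n2)^k\le(6n^2)^k$ of them. For each reduced network, add the move to the smallest network of its fiber. Moves of the first kind lead from any network to a reduced one, so we have a network Markov basis. Its size is at most $2(6n^2)^{16n}\le n^{37n}$.
\end{proof}

The Graver basis is much larger, even after inapplicable moves are removed.

\begin{prop}[Size of the applicable Graver basis]
For $n\ge1000$ and $A=\C_n$ or $\E_n$, there is a network to which at least $2^{10^{-6}n^2}$ elements of the Graver basis can be applied.
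\end{prop}

\begin{proof}
In the proof of Theorem \ref{thm:main}(b), raise the upper bound on $v=z_L$ to $2^{L+2}$. The solutions are unchanged, and \eqref{eq:count} still holds because $s_v=1$. Now $k=k_v=2^{\ell+1}$. In the block $R_v\times C_v$, the grid $X_0$ has no marked cell, while $X_{z^*}$ has $k/4$ in every row and column. Replacing the latter pattern by any other with the same row and column sums preserves the margins. Tiling the block by $4\times4$ permutation matrices gives $24^{k^2/16}>2^{2^L}$ such patterns.

Let $x=\nu(X_0)$, and let $y\in F$ carry one of these patterns. Write $y-x$ as a sum of Graver elements without cancellation of signs. For each summand $g$, the vector $x+g$ is nonnegative, so it lies in $F$. Since $\pi$ is linear, some summand has $\pi(x+g)=z^*$. This summand creates $2^L$ marked cells in the block, all of which are marked in $y$. It therefore determines the pattern.
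\end{proof}

\subsection{The toric ideal}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
Use \eqref{eq:system} with $K=0$ and $L=\lfloor n/60\rfloor$, so that $\sum s_v=5L$. Theorem \ref{thm:univ}(b) gives a table fiber with two members, which differ by $2^L$ in one coordinate. Their difference has degree at least $2^L$ and belongs, up to sign, to every set of moves that connects all table fibers. This proves the lower bound.

For the upper bound we use \cite[Theorem 4.7]{St}. It states that, for an integer $d\times N$ matrix of rank $d$ whose maximal minors are at most $D$ in absolute value, every primitive binomial has degree less than $(d+1)(N-d)D$. The primitive binomials generate the toric ideal.

Delete the redundant row $\theta$ and, for $\E_n$, the redundant row $\rho$. Consider a nonsingular square submatrix of the remaining $0/1$ matrix. For each of its rows $\lambda_{ij}$, choose one of its columns belonging to that dyad, subtract it from the other such columns, and expand along the row. What remains has order at most $3n$ and entries in $\{0,\pm1\}$, with at most six nonzero entries per column. Hadamard's inequality bounds its determinant by $6^{3n/2}$. Apply the cited theorem to a maximal independent set of the remaining rows. Since $N=2n(n-1)$, the resulting bound is at most $n^46^{3n/2}\le16^n$.
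\end{proof}

\section{Walks That Leave the Fiber}\label{sec:drift}

Since small moves do not connect the fibers, one may instead run a switch walk, let $r$ vary in a window around its observed value, and record the visits to the fiber. In this section we prove Theorem \ref{thm:main}(e), which says how wide the window must be.

\subsection{Linear drift is sufficient}

We need a quantitative form of the theorem of \cite{RJB}. It is known \cite{BM,EKM}, and we recall the short proof.

\begin{lm}\label{lm:switch}
Two networks with the same in- and out-degrees, whose arc sets have a symmetric difference of size $2k>0$, are joined by a switch walk with at most $k-1$ steps.
\end{lm}

\begin{proof}
View arcs as edges of a bipartite graph between tails and heads. The symmetric difference splits into cycles that alternate between present and absent arcs. We show by induction that an alternating cycle of length $2\ell$ can be flipped in $\ell-1$ steps or fewer. For $\ell=2$ this is one switch.

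Let $\ell\ge3$, and suppose the cycle has a chord $(i,j)$ with $i\ne j$. The chord splits it into cycles of lengths $2\ell_1$ and $2\ell_2$, where $\ell_1+\ell_2=\ell+1$. One of these is alternating, and after it is flipped the other is alternating. Flipping both flips the original cycle and restores the chord. If there is no such chord, then $\ell=3$, because each tail lies on $\ell-2$ chords. In that case the three tails and the three heads are the same nodes, and the flip reverses a triangle.
\end{proof}

\begin{prop}
For $A=\C_n$ or $\E_n$, any two networks $x,y$ in the same fiber are joined by a switch walk of drift at most $18n$.
\end{prop}

\begin{proof}
Let $\Delta$ be the set of dyads on which $x$ and $y$ differ. For $\omega\in[0,1]^\Delta$, let $u^\omega$ equal $(1-\omega_e)x_e+\omega_ey_e$ on each dyad $e\in\Delta$, and $x_e$ elsewhere. The polytope $\Omega=\{\omega:Au^\omega=Ax\}$ is cut out of the cube by at most $3n$ equations. Hence a vertex of $\Omega$ has at most $3n$ nonintegral coordinates. The midpoint of an edge has at most $3n+1$, and both endpoints agree with it in all other coordinates.

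For each vertex $\omega$, the adjacency matrix of $u^\omega$ has entries in $[0,1]$ and integer row and column sums. By the integrality of bipartite flows, it can be rounded to a $0/1$ matrix with the same sums, keeping its integral entries. Let $x^\omega$ be the resulting network. A change on one dyad alters $r$ by at most $2$ in the $1$-norm, so $\|r(x^\omega)-r(x)\|_1\le6n$.

Join the vertices $\mathbf 0$ and $\mathbf 1$ of $\Omega$ by a path of edges, and note that $x^{\mathbf 0}=x$ and $x^{\mathbf 1}=y$. Consecutive networks $x^\omega$ along the path differ on at most $3n+1$ dyads. By Lemma \ref{lm:switch}, they are joined in at most $3n$ steps. A step changes at most four dyads, and every intermediate network is within $3n/2$ steps of some $x^\omega$. So the drift is at most $6n+8\cdot3n/2=18n$.
\end{proof}

\subsection{Linear drift is necessary}

We use a product construction, of which \cite[Example 1.1]{BM} is a simple relative. Give each node $i$ two different integer labels $\tail(i)$ and $\head(i)$. Consider networks that contain $i\to j$ whenever $i\ne j$ and $\tail(i)<\head(j)$, and omit it whenever $\tail(i)>\head(j)$. For each integer $s$, the arcs with $\tail(i)=\head(j)=s$ form a $0/1$ matrix $B_s$, which we call a \emph{block}.

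These networks are exactly the maximizers of $\sum_{i\to j}(\head(j)-\tail(i))$, a sum that depends only on the degrees. So a switch walk that starts at one of them changes only the blocks, and it preserves their row and column sums. Such a change of a block alters at least four arcs, while a step alters at most six. Hence each step changes a single block.

We place the blocks on an expander. By \cite{MSS}, repeated $2$-lifts of $K_{3,3}$ give, for every $N=3\cdot2^j$, a simple cubic bipartite graph $\Gamma$ with parts $U,W$ of size $N$ and second eigenvalue at most $2\sqrt2$. By the standard eigenvalue bound for cuts, at least $(3-2\sqrt2)N/2>N/12$ edges leave any set of $N$ vertices. Choose $N$ with $12N\le n<24N$, and number the vertices of $\Gamma$ from $1$ to $2N$. Nodes not used below are isolated and are ignored.

In both constructions that follow, there is one block for each vertex of $\Gamma$, and it has two distinguished values, called \emph{first} and \emph{second}. A vertex is \emph{bad} if its block takes any other value. An edge is \emph{mixed} if it joins a first vertex to a second vertex. Let $x$ be the network with all blocks first, and $y$ the network with all blocks second. A switch walk from $x$ to $y$ passes through a network with exactly $N$ first vertices. For that network,
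\begin{equation}\label{eq:barrier}
3\cdot\#\{\text{bad vertices}\}+\#\{\text{mixed edges}\}\ge N/12.
\end{equation}

\subsubsection{Constant reciprocation}

The nodes are the $6N$ ordered pairs $(s,t)$ of adjacent vertices of $\Gamma$, with tail label $s$ and head label $t$. The block $B_s$ is indexed by the three neighbors of $s$, and $B_s(t,t')$ indicates the arc $(s,t)\to(t',s)$. The reverse of this arc is present if $t'<t$ and absent if $t'>t$. If $t'=t$, it is indicated by $B_t(s,s)$. Writing $\low(B)$ for the number of ones below the diagonal, we obtain
\[
m=m_0+\sum_s\low(B_s)+\sum_{uw\in E(\Gamma)}B_u(w,w)\,B_w(u,u),
\]
where $m_0$ is a constant. For $a,b\in\{0,1\}$ we have $3ab\le2a+b-\mathbf 1[a\ne b]$, with equality if $a=b$. Therefore
\begin{equation}\label{eq:energy}
3(m-m_0)\le\sum_{u\in U}(3\low B_u+2\tr B_u)+\sum_{w\in W}(3\low B_w+\tr B_w)-J,
\end{equation}
where $J$ counts the edges $uw$ with $B_u(w,w)\ne B_w(u,u)$. Equality holds if $J=0$.

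Prescribe all row and column sums to be $1$ for blocks in $U$ and $2$ for blocks in $W$. Then $B_u$ is a permutation matrix, and $B_w$ is the complement of one. The possible values are as follows.
\[
\begin{array}{l|cccc}
\text{permutation}&\text{identity}&\text{transposition}&\text{one $3$-cycle}&\text{other $3$-cycle}\\\hline
(\low B_u,\tr B_u)&(0,3)&(1,1)&(2,0)&(1,0)\\
3\low B_u+2\tr B_u&6&5&6&3\\\hline
(\low B_w,\tr B_w)&(3,0)&(2,2)&(1,3)&(2,3)\\
3\low B_w+\tr B_w&9&8&6&9
\end{array}
\]
At every vertex there are exactly two maximizers. Let the first be the one with trace $3$, and the second the one with trace $0$. Then $m(x)=m(y)=m_0+5N$, so $x$ and $y$ lie in the same fiber of $\C_n$. By \eqref{eq:energy}, the number $3(m(x)-m)$ is at least the number of bad vertices plus the number of mixed edges. By \eqref{eq:barrier}, every switch walk from $x$ to $y$ has drift at least $N/108>n/2600$.

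\subsubsection{Edge-dependent reciprocation}

Split $\Gamma$ into perfect matchings of types $1,2,3$, and add a copy of the last one as type $4$. Each of these $4N$ edges $uw$, with $u\in U$, gives a \emph{main} node with tail label $u$ and head label $w$. Each vertex of $\Gamma$ also gets four \emph{auxiliary} nodes. At $u\in U$ they have head label $u$, and tail labels $-1,-1,2N+1,2N+1$. At $w\in W$ they have tail label $w$, and head labels $2N+2,2N+2,0,0$. There are $12N$ nodes in all.

Each block lies between the four main nodes at a vertex, one of each type, and the four auxiliary nodes of that vertex. An arc of the block is always reciprocated if it meets one of the first two auxiliary nodes, and never otherwise. In particular, the auxiliary nodes have constant $\mu_i$ along the walk.

Prescribe the sums $2,3,2,1$ at the main nodes, in order of type, and $1,3,1,3$ at the auxiliary nodes. The four vectors of the block at the auxiliary nodes then have the form $e_a$, $\mathbf 1-e_b$, $e_c$, $\mathbf 1-e_d$ in $\mathbb Z^4$, with
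\[
e_a+e_c-e_b-e_d=e_2-e_4.
\]
Thus $\{a,c\}=\{2,t\}$ and $\{b,d\}=\{4,t\}$ as multisets, for some $t$. The block contributes $\mathbf 1+e_a-e_b$ to the values of $\mu$ at its main nodes. The pair $(a,b)$ is one of $(2,4)$, $(t,t)$, $(2,t)$, $(t,4)$. So the first coordinate of $e_a-e_b$ minus the third is at most $1$. Equality holds only for $(a,b)=(1,4)$ and $(a,b)=(2,3)$, and each of these determines the block.

Let the first value be $(1,4)$ on $U$ and $(2,3)$ on $W$, and let the second value be the other one. In both $x$ and $y$, the two vectors $e_a-e_b$ at the ends of any edge add up to $(1,1,-1,-1)$. Hence $\mu(x)=\mu(y)$, and $x,y$ lie in the same fiber of $\E_n$.

Each bad vertex lowers the sum of $\mu$ over type $1$ minus its sum over type $3$ by at least one. At a mixed edge the two vectors $e_a-e_b$ are equal, so their sum has even coordinates, and $\mu$ has changed at the corresponding main node. Thus $\|\mu-\mu(x)\|_1$ is at least the number of bad vertices, and also at least the number of mixed edges. By \eqref{eq:barrier}, the drift is at least $N/48>n/2600$. This completes the proof of Theorem \ref{thm:main}. \qed

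\section{Discussion}

The three simplified models are much alike, since each has generators on at most five nodes. The difference between the models appears when every dyad is restricted to one observation. Without reciprocation, moves on four dyads connect all network fibers. Adding the single statistic $m$ raises this number to $\Theta(n^2)$. A sampler that stays in the fiber and is irreducible for all data, such as the one proposed in \cite{GPS}, must therefore be able to change a constant fraction of the dyads in one step.

Our lower bounds concern the worst case. The fibers we construct lie over the boundary of the marginal polytope, where the maximum likelihood estimate does not exist, and they say nothing against small moves for typical data. The basis in Theorem \ref{thm:main}(c) is also not accompanied by an efficient way of drawing its moves. It would be interesting to find the best constants in Theorem \ref{thm:main}, and to extend the generators of $I_{\tilde\C_n}$ to an explicit Gr\"obner basis.

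\end{document}
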